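# THE SPECTRAL GAP OF THE ALIGNMENT MATRIX FOR AN ARBITRARY NUMBER OF SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of the alignment step in local manifold learning is governed by the gap above the null space of the alignment matrix. For two sections, Zha and Zhang bounded this gap from below by the square of the size of the overlap, and they asked for a corresponding notion and bound for more sections. We define a size of overlap for every collection of $s$ sections and show that the gap lies between two multiples of its square, with multipliers independent of the positions of the points. When the graph of fully overlapped pairs is connected, we deduce a lower bound that is quadratic both in the pairwise overlaps and in the algebraic connectivity of the graph. Its worst-case order $s^{-4}$ is optimal, whereas the earlier recursive bound decays faster than every power of $s$ even on a uniform chain. For sections arranged along a tree, we give a closed formula that determines the gap up to a factor independent of the numbers of sections and points. For chains in dimension $d$ in which only consecutive sections meet, this factor is $8(d+1)^2$, and it is best possible.

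## 1. Introduction

Suppose that $N$ points are sampled from a $d$-dimensional manifold and that their parameter vectors $\tau_1,\dots,\tau_N\in\mathcal R^d$ are to be recovered. Local tangent space alignment (LTSA) [17] covers the sample by $s$ overlapping *sections*, computes coordinates on each of them, and assembles these into a positive semidefinite *alignment matrix* $\Phi$. With exact local coordinates, the null space of $\Phi$ contains all affine functions of the parameters. The collection is *affinely rigid* if the null space contains nothing else. The smallest nonzero eigenvalue $\lambda^+_{\min}(\Phi)$, which we call the gap, controls how much error in the local coordinates can be tolerated [16, Theorem 4.2].

For $s=2$, Zha and Zhang [16, Theorem 6.2] gave a lower bound for the gap that is quadratic in the smallest singular value of the centered overlap. They left the case $s>2$ open. Further analysis of the alignment algorithm is in [14], and affine rigidity of generic configurations is treated in [7, 13]. The best bound for general $s$ known to us is that of Li, Li and Ye [10], extended by Ye and Zhi [15] to sections of different dimensions. It applies to collections that can be built by repeatedly merging two fully overlapped parts, and it multiplies the two-section gaps met along the way. This is a lower bound only, and it can be far from the truth.

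We consider two questions: 1) what is the size of the overlap of an arbitrary collection, and 2) can the gap be determined from the overlaps with a loss that does not grow with $s$? Section 2 fixes the setting, and section 3 shows the difficulties in two examples. In section 4 we answer the first question by defining a size $\sigma$ such that, for every collection,

$$\mu\,\sigma^2\le\lambda^+_{\min}(\Phi)\le m\,\sigma^2 .$$

Here $m$ is the largest number of sections containing one point, and $\mu>0$ depends only on which points belong to which sections. From this we derive a bound of optimal order in terms of the pairwise overlap sizes of [16]. In section 5 we answer the second question for sections arranged along a tree. An explicit size $\omega$ satisfies

$$\frac{\omega^2}{16\,m\,(d+1)^2}\le\lambda^+_{\min}(\Phi)\le\frac{m^3}{8}\,\omega^2 .$$

For a path, 16 can be replaced by 4, and Appendix A shows that the resulting constant is optimal when $m=2$.

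REMARK. The overlap matrix of section 4 is a normalized factor of the patch-stress matrix of Chaudhury, Khoo and Singer [2], who related its rank to affine rigidity. Our contribution there is the comparison with the spectrum of $\Phi$. Section 5 follows the use of Hardy inequalities to estimate scalar spectral gaps [11, 12]; see [5] for a different bound on trees with matrix weights. Lemma 5.3 adapts the proof of the matrix Carleson embedding theorem by Culiuc and Treil [3], who credit its key idea to Nazarov. A matrix Hardy inequality on the half-line with the corresponding constant appears in [8]. We claim no novelty for that technique. Those two results correspond to holding one section fixed, whereas in the alignment problem all sections are free.

NOTATION. The vector of ones is $e$, and $\mathcal N(X)$ is the null space of $X$. Eigenvalues $\lambda_j$ are numbered increasingly. We write $\|w\|_X^2=w^TXw$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. Three classical facts are used.

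- *Ostrowski's theorem* [9]. If $X\succeq0$ and $\Sigma$ is nonsingular, then $\lambda_j(\Sigma X\Sigma^T)$ lies between $\lambda_{\min}(\Sigma\Sigma^T)\lambda_j(X)$ and $\lambda_{\max}(\Sigma\Sigma^T)\lambda_j(X)$.
- *Fiedler's bound* [4]. The algebraic connectivity, i.e., the second Laplacian eigenvalue, of a connected graph on $n\ge2$ vertices is at least $4\sin^2(\pi/2n)\ge 8/n^2$.
- *Markov's inequality* [1]. A polynomial $\psi$ of degree at most $n$ satisfies $\max_{[0,1]}|\psi'|\le2n^2\max_{[0,1]}|\psi|$.

## 2. Alignment Matrices and Moment Matrices

Let $T=[\tau_1,\dots,\tau_N]$, $\ell=d+1$ and $z_x=[1,\tau_x^T]^T$. The sections are given by index sets $I_1,\dots,I_s$, $s\ge2$, covering $\{1,\dots,N\}$. Put $k_i=|I_i|$, let $S_i\in\mathcal R^{N\times k_i}$ be the selection matrix of $I_i$, and let $T_i=TS_i$. As in [16], we assume that $k_i\ge d+2$ and that $Z_i=[e,T_i^T]$ has full column rank. The alignment matrix is

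$$\Phi=\sum_i S_i(I-Z_iZ_i^\dagger)S_i^T,\qquad v^T\Phi v=\sum_i\min_{w\in\mathcal R^\ell}\|S_i^Tv-Z_iw\|_2^2 .$$

Affine rigidity means that $\mathcal N(\Phi)=\operatorname{span}([e,T^T])$. It is equivalent to $\lambda_{\ell+1}(\Phi)>0$, and then

$$\lambda^+_{\min}(\Phi)=\lambda_{\ell+1}(\Phi)=\min_{v\notin\mathcal N(\Phi)}\frac{v^T\Phi v}{\operatorname{dist}^2(v,\operatorname{span}([e,T^T]))}.\tag{2.1}$$

Let $m_x$ be the number of sections containing $x$, and let $m=\max_x m_x$. The *moment matrices* of the sections and of their intersections are

$$M_i=\sum_{x\in I_i}z_xz_x^T,\qquad M_{ij}=\sum_{x\in I_i\cap I_j}z_xz_x^T .$$

Let $\hat T_i$ and $\hat T_{ij}$ be the matrices of the points in $I_i$ and in $I_i\cap I_j$, each centered at its own mean. Put $C_i=\hat T_i\hat T_i^T$ and $C_{ij}=\hat T_{ij}\hat T_{ij}^T$, with $C_{ij}=0$ for disjoint sections. The pairwise overlap size of [16] is $\eta_{ij}=\lambda_1(C_{ij})^{1/2}$. Two sections are *fully overlapped* if $\eta_{ij}>0$, or equivalently if $M_{ij}$ is positive definite. These pairs are the edges of a graph $G$ on $\{1,\dots,s\}$.

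It is convenient to work with one affine function per section. For $a=(a_1,\dots,a_s)$ with $a_i\in\mathcal R^\ell$, put $\|a\|^2=\sum_i\|a_i\|^2_{M_i}$, and call $a$ *centered* if $\sum_iM_ia_i=0$. The disagreement among these functions is

$$\mathcal E(a)=\min_{v\in\mathcal R^N}\sum_i\|Z_ia_i-S_i^Tv\|_2^2=\sum_x\frac1{m_x}\sum_{\substack{i<j\\ x\in I_i\cap I_j}}\big(z_x^T(a_i-a_j)\big)^2 .$$

The minimizing $v_x$ is the mean of the values $z_x^Ta_i$ over the sections containing $x$. In particular,

$$\mathcal E(a)\ge\frac1m\sum_{i<j}\|a_i-a_j\|^2_{M_{ij}} .\tag{2.2}$$

LEMMA 2.1. *Let $\nu$ be the minimum of $\mathcal E(a)/\|a\|^2$ over nonzero centered $a$. Then $\nu\le\lambda_{\ell+1}(\Phi)\le m\nu$. This also holds for $d=0$, where $Z_i=e$.*

*Proof.* Put $S=[S_1,\dots,S_s]$ and $D=SS^T=\operatorname{diag}(m_x)$. The matrices $S^TD^{-1/2}$ and $Q=\operatorname{diag}(Z_iM_i^{-1/2})$ have orthonormal columns. With $X=D^{-1/2}SQ$ and $b_i=M_i^{1/2}a_i$,

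$$D^{-1/2}\Phi D^{-1/2}=I-XX^T,\qquad \mathcal E(a)=b^T(I-X^TX)b .$$

Both $I-XX^T$ and $I-X^TX$ have order greater than $\ell$ and spectrum in $[0,1]$. Their eigenvalues below 1 agree, with multiplicities, so their $(\ell+1)$-st eigenvalues agree. For the second matrix this eigenvalue is $\nu$, because $\mathcal E$ vanishes on the $\ell$-dimensional space $a_1=\dots=a_s$, whose orthogonal complement consists of the centered $a$. Ostrowski's theorem and $I\preceq D\preceq mI$ complete the proof. □

## 3. Two Illustrative Examples

In both examples $d=1$ and $\tau_x=x$. We use the identity

$$\min_{c,g}\sum_{x=1}^n(x^2-c-gx)^2=\frac{n(n^2-1)(n^2-4)}{180}.\tag{3.1}$$

EXAMPLE 1. Let $I_i=\{i,i+1,i+2\}$, $i=1,\dots,s$. Then $v^T\Phi v=\frac16\sum_i(v_i-2v_{i+1}+v_{i+2})^2$, and

$$s^{-4}\le\lambda^+_{\min}(\Phi)\le120\,s^{-4}.$$

The upper bound follows from (2.1) and (3.1) with $v_x=x^2$. The lower bound is Theorem 4.3 below with $m\le3$, $k=3$, $\delta^2=2$ and $\eta^2=1/2$. In contrast, multiplying two-section gaps as in [10] gives at most $\exp(-c\log^2s)$ for large $s$, whatever the order of merging (see Appendix B).

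EXAMPLE 2. On the points $0,\dots,s+1$, take the section $\{0,1,2\}$ followed by the sections $\{x,x+1,x+3\}$, $x=0,\dots,s-2$. Each section after the first shares two points with the union of its predecessors, so the collection is affinely rigid. By [16, Theorem 5.6], the two sides of every partition of the collection share at least two points, just as in Example 1.

Nevertheless the gap is exponentially small. The vector $v_x=(-2)^x$ satisfies $2v_x-3v_{x+1}+v_{x+3}=0$, so it is affine on every section but the first. Hence $v^T\Phi v=81/6$. Its squared distance from the affine functions on the last three points alone is $4^{s-1}\cdot81/6$. Therefore $\lambda^+_{\min}(\Phi)\le4^{1-s}$.

Thus a size of overlap that is valid for all collections has to record more than the intersections across partitions.

## 4. The Size of the Overlap of an Arbitrary Collection

We first generalize the centered overlap $\hat T_{12}$ and compare its singular values with the gap. We then estimate these singular values by the pairwise overlaps.

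**4.1. The overlap matrix.** Two objects depend on the index sets alone. The first is the weighted graph Laplacian

$$\Phi_0=\sum_iS_i\big(I-\tfrac1{k_i}ee^T\big)S_i^T,\qquad \mu=\lambda^+_{\min}(\Phi_0),$$

which is the alignment matrix for $d=0$. The second is

$$\mathcal Y=\Big\{(y_1,\dots,y_s):\ y_i\in\mathcal R^{k_i},\ e^Ty_i=0\text{ for all }i,\ \sum_iS_iy_i=0\Big\},$$

the cycle space of the bipartite graph joining each section to its points. Let $Y$ be an orthonormal basis matrix of $\mathcal Y$, with row blocks $Y_1,\dots,Y_s$.

DEFINITION 4.1. *The* overlap matrix *of the collection is*

$$O=\begin{bmatrix}C_1^{-1/2}T_1Y_1\\ \vdots\\ C_s^{-1/2}T_sY_s\end{bmatrix}.$$

*The* size of the overlap *$\sigma$ is its smallest nonzero singular value, with $\sigma=1$ if there is none.*

For $s=2$, an element of $\mathcal Y$ is a pair of opposite vectors supported on the intersection, each with zero sum. So $O$ has the same nonzero singular values as

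$$\frac1{\sqrt2}\begin{bmatrix}C_1^{-1/2}\\-C_2^{-1/2}\end{bmatrix}\hat T_{12}.$$

This is the centered overlap of [16], measured relative to the two sections.

THEOREM 4.2. *For every collection,*

$$\mu\,\sigma^2\le\lambda^+_{\min}(\Phi)\le m\,\sigma^2,\tag{4.1}$$

*and $\dim\mathcal N(\Phi)=\dim\mathcal N(\Phi_0)+\dim\mathcal N(O^T)$. In particular, the collection is affinely rigid if and only if $\dim\mathcal N(\Phi_0)=1$ and $\operatorname{rank}O=d(s-1)$.*

*Proof.* Put $P=\operatorname{diag}(I-ee^T/k_i)$, $U=\operatorname{diag}(\hat T_i^TC_i^{-1/2})$ and $F=PS^T$. Then $U^TU=I$, $PU=U$, and

$$\Phi_0=F^TF,\qquad\Phi=F^T(I-UU^T)F .$$

Also $O=U^TY$, since $e^TY_i=0$. Let $F=V\Sigma X^T$ be a singular value decomposition in which only the nonzero singular values are kept. Since $\Phi_0\preceq D$, we have $\mu I\preceq\Sigma^2\preceq mI$, and

$$\Phi=X\Sigma H\Sigma X^T,\qquad H=I-(V^TU)(V^TU)^T.\tag{4.2}$$

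A vector $y$ in the range of $P$ is orthogonal to the range of $F$ exactly when $Sy=0$. Thus $VV^T=P-YY^T$, which gives

$$I-(V^TU)^T(V^TU)=U^TYY^TU=OO^T .$$

Consequently $H$ and $OO^T$ have spectra in $[0,1]$ and the same eigenvalues below 1, with multiplicities. Together with (4.2), this proves the formula for $\dim\mathcal N(\Phi)$.

If $OO^T$ has an eigenvalue in $(0,1)$, then $\lambda^+_{\min}(H)=\sigma^2$. Otherwise $\sigma=1$ and $H$ is an orthogonal projection, which is nonzero because $\Phi\ne0$. So again $\lambda^+_{\min}(H)=\sigma^2$. Ostrowski's theorem applied to $\Sigma H\Sigma$ now gives (4.1).

Finally, $e\in\mathcal N(\Phi_0)$. Moreover $(C_i^{1/2}g)_i\in\mathcal N(O^T)$ for every $g\in\mathcal R^d$, because $\sum_iT_iY_i=TSY=0$. The two nullities are therefore at least 1 and $d$, and their sum is $d+1$ exactly when both are minimal. □

The theorem does not require any two sections to be fully overlapped, and it does not require rigidity. For fixed index sets, the gap is proportional to $\sigma^2$ uniformly over all positions of the points.

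**4.2. Estimation by pairwise overlaps.** Let $L$ be the Laplacian of $G$ with edge weights $\eta_{ij}^2$, and let $\alpha$ be the algebraic connectivity of the unweighted graph $G$. Put $k=\max_ik_i$ and $\delta=\max_i\|\hat T_i\|_2$, and let $\eta$ be the minimum of $\eta_{ij}$ over the edges of $G$.

THEOREM 4.3. *If $G$ is connected, then the collection is affinely rigid and*

$$\lambda^+_{\min}(\Phi)\ \ge\ \frac{\mu\,\lambda_2(L)}{m\,\delta^2}\ \ge\ \frac{(d+1)\,\alpha^2}{m^2k}\Big(\frac\eta\delta\Big)^2\ \ge\ \frac{64(d+1)}{m^2k\,s^4}\Big(\frac\eta\delta\Big)^2.\tag{4.3}$$

*Proof.* The space $\mathcal Y^\perp$ is the sum of the range of $S^T$ and the space of vectors that are constant on each block. Hence, for $g_1,\dots,g_s\in\mathcal R^d$ and $a_i=[c_i,g_i^T]^T$,

$$\Big\|\sum_iY_i^TT_i^Tg_i\Big\|_2^2=\min_{c_1,\dots,c_s}\mathcal E(a)\ge\frac1m\sum_{i<j}\eta_{ij}^2\|g_i-g_j\|_2^2 .$$

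Here we used (2.2) and $\|a_i-a_j\|_{M_{ij}}\ge\|g_i-g_j\|_{C_{ij}}$. With $C=\operatorname{diag}(C_i)\preceq\delta^2I$, the inequality reads $C^{1/2}OO^TC^{1/2}\succeq (L\otimes I)/m$. Therefore

$$\lambda_{d+1}(OO^T)\ge\frac{\lambda_2(L)}{m\delta^2}\ge\frac{\alpha\eta^2}{m\delta^2}>0 .$$

It follows that $\dim\mathcal N(O^T)=d$ and $\sigma^2=\lambda_{d+1}(OO^T)$.

Next apply Lemma 2.1 to $\Phi_0$. Adjacent sections share at least $d+1$ points. For scalars $c_i$ with $\sum_ik_ic_i=0$ and arithmetic mean $\bar c$, (2.2) thus gives

$$\mathcal E(c)\ge\frac{(d+1)\alpha}m\sum_i(c_i-\bar c)^2\ge\frac{(d+1)\alpha}{mk}\sum_ik_ic_i^2 .$$

Hence $\dim\mathcal N(\Phi_0)=1$ and $\mu\ge(d+1)\alpha/(mk)$. The result follows from Theorem 4.2 and Fiedler's bound. □

Example 2 shows that connectedness of $G$ cannot be weakened to affine rigidity in the last bound. The next example shows that the orders in (4.3) are optimal in every dimension.

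EXAMPLE 3. Fix $1\le q\le d$, $n\ge3$ and $0<\epsilon\le1/4$, and let $e_1,\dots,e_d$ be the coordinate vectors. Index $s=n^q$ sections by $i\in\{1,\dots,n\}^q\subset\mathcal R^d$. Section $i$ is the union of the $2q$ clusters

$$i\pm\tfrac12e_p+\{0,\epsilon e_1,\dots,\epsilon e_d\},\qquad p=1,\dots,q .$$

Then $G$ is the grid graph, and $\alpha=4\sin^2(\pi/2n)$. Also $m=2$, $k=2q(d+1)$, $\delta^2\le k$ and $\eta^2=\epsilon^2/(d+1)$.

Let $a_i$ be the affine function $\tau\mapsto2i_1e_1^T\tau-i_1^2$. Functions on adjacent sections disagree at no more than one common point, where they differ by $2\epsilon$. This happens only for neighbors in the first direction, so $\mathcal E(a)\le2\epsilon^2n^q$. The value of $a_i$ at $i+e_1/2$ is $i_1^2+i_1$. After we center $a$ by subtracting a common affine function, (3.1) gives $\|a\|^2\ge n^q(n^2-1)(n^2-4)/180$. By Theorem 4.3 and Lemma 2.1,

$$c_d\,\frac{\epsilon^2}{n^4}\le\lambda^+_{\min}(\Phi)\le\frac{720\,\epsilon^2}{(n^2-1)(n^2-4)},$$

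where $c_d>0$ depends only on $d$. The gap thus has the exact order $\eta^2\alpha^2$, that is, $\eta^2s^{-4/q}$. Up to factors depending on $d$, the lower bound in (4.1) and the first two bounds in (4.3) are attained. The last bound is attained when $q=1$.

## 5. Estimates That Are Uniform in the Number of Sections

The ratio $m/\mu$ of the two sides of (4.1) can grow with $s$. We now remove this loss for tree-like collections, using a size that accounts for the accumulation of errors at successive overlaps.

**5.1. The size of the overlap along a tree.** Assume that $G$ is connected, and let $\mathcal T$ be a spanning tree of $G$ with root $o$. The parent of $j\ne o$ is denoted by $j^-$. The branch $\mathcal T_j$ consists of $j$ and its descendants. Put

$$B_j=\sum_{i\in\mathcal T_j}M_i,\qquad M=B_o,$$

and for $j\ne o$ define the positive definite matrices

$$W_j=B_jM_{jj^-}^{-1}B_j,\qquad A_j=\sum_{i\in\mathcal T_j}W_i,$$

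$$R_j=(B_j^{-1}-M^{-1})^{-1}=B_j+B_j(M-B_j)^{-1}B_j .$$

DEFINITION 5.1. *The* size of the overlap along $\mathcal T$ *is the number $\omega>0$ given by*

$$\omega^2=\min_{j\ne o}\lambda_{\min}(A_j^{-1}R_j).$$

*The* size at the edge $jj^-$ *is the number $\omega_j\ge\omega$ given by*

$$\omega_j^2=\lambda_{\min}(W_j^{-1}R_j)=\lambda_{\min}\Big(M_{jj^-}\big(B_j^{-1}+(M-B_j)^{-1}\big)\Big).$$

The number $\omega_j$ compares one overlap with the two parts that it joins. All these sizes are invariant under invertible affine changes of the parameters. They are obtained from the moment matrices by $O(s)$ operations on matrices of order $d+1$.

We call $\mathcal T$ a *junction tree* if the sections containing any given point form a subtree. For example, suppose the $I_i$ are intervals with nondecreasing left and right ends, as for nearest-neighbor sections on a line. If the collection is affinely rigid, consecutive sections are fully overlapped by [16, Theorem 5.6], and the path $1,\dots,s$ is a junction tree.

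THEOREM 5.2. *Let $\gamma=\min\{s-1,\,4(d+1)^2\}$ if $\mathcal T$ is a path rooted at an end, and let $\gamma=\min\{s-1,\,16(d+1)^2\}$ otherwise.*

*1) For every rooted spanning tree $\mathcal T$ of $G$,*

$$\lambda^+_{\min}(\Phi)\ge\frac{\omega^2}{m\gamma}\qquad\text{and}\qquad\lambda^+_{\min}(\Phi)\ge\frac1m\Big(\sum_{j\ne o}\omega_j^{-2}\Big)^{-1}.$$

*2) If $\mathcal T$ is a junction tree, then $\lambda^+_{\min}(\Phi)\le m^3\omega^2/8$.*

In particular, a chain in which only consecutive sections meet has $m=2$, and

$$\frac{\omega^2}{8(d+1)^2}\le\lambda^+_{\min}(\Phi)\le\omega^2.\tag{5.1}$$

The proof occupies the next three subsections.

**5.2. A dual problem.** Put $\kappa=\omega^{-2}$, so that $A_j\preceq\kappa R_j$ for all $j\ne o$. Define

$$\mathcal E_{\mathcal T}(a)=\sum_{j\ne o}\|a_j-a_{j^-}\|^2_{M_{jj^-}},\qquad K=\max_{a\ne0\text{ centered}}\frac{\|a\|^2}{\mathcal E_{\mathcal T}(a)}.$$

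By (2.2), $\mathcal E\ge\mathcal E_{\mathcal T}/m$, so Lemma 2.1 gives $\lambda^+_{\min}(\Phi)\ge1/(mK)$. For a junction tree, apply Fiedler's bound to the values $z_x^Ta_i$ on the subtree of sections containing $x$, and sum over $x$. This gives $\mathcal E_{\mathcal T}\ge8\mathcal E/m^2$, and hence $\lambda^+_{\min}(\Phi)\le m^3/(8K)$. It remains to prove

$$\kappa\le K\le\gamma\kappa,\qquad K\le\sum_{j\ne o}\omega_j^{-2}.\tag{5.2}$$

For a centered $f=(f_1,\dots,f_s)$, define the branch averages $u_j=B_j^{-1}\sum_{i\in\mathcal T_j}M_if_i$, so that $u_o=0$. Summation by parts gives

$$\sum_if_i^TM_ia_i=\sum_{j\ne o}(B_ju_j)^T(a_j-a_{j^-}).$$

The differences $a_j-a_{j^-}$ of a centered $a$ can be prescribed arbitrarily. Maximize the square of this expression over centered $a$ and $f$ with $\mathcal E_{\mathcal T}(a)=\|f\|^2=1$. Taking the two maxima in either order, we obtain

$$K=\max_{f\ne0\text{ centered}}\ \frac1{\|f\|^2}\sum_{j\ne o}\|u_j\|^2_{W_j}.\tag{5.3}$$

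Let $c$ range over the children of $j$, and put

$$\Delta_j=\|f_j-u_j\|^2_{M_j}+\sum_c\|u_c-u_j\|^2_{B_c}.$$

Since $B_j=M_j+\sum_cB_c$ and $B_ju_j=M_jf_j+\sum_cB_cu_c$, every $h\in\mathcal R^\ell$ satisfies

$$\|f_j-h\|^2_{M_j}+\sum_c\|u_c-h\|^2_{B_c}=\|u_j-h\|^2_{B_j}+\Delta_j.\tag{5.4}$$

Summing over the whole tree with $h=0$, and over a branch with arbitrary $h$, gives

$$\sum_j\Delta_j=\|f\|^2,\qquad\|u_j-h\|^2_{B_j}\le\sum_{i\in\mathcal T_j}\|f_i-h\|^2_{M_i}.\tag{5.5}$$

Completing the square shows that, for $j\ne o$,

$$\|y\|^2_{R_j}=\max_w\big(\|y+w\|^2_{B_j}-\|w\|_M^2\big).\tag{5.6}$$

As $f$ is centered, (5.5) implies $\|u_j+w\|_{B_j}^2\le\|f\|^2+\|w\|_M^2$. Therefore

$$\|u_j\|^2_{R_j}\le\|f\|^2.\tag{5.7}$$

Since $W_j\preceq\omega_j^{-2}R_j$, (5.3) and (5.7) give $K\le\sum_j\omega_j^{-2}\le(s-1)\kappa$.

For the lower bound, fix $j\ne o$ and $w\ne0$. Take $f_i=w$ on $\mathcal T_j$ and $f_i=-(M-B_j)^{-1}B_jw$ elsewhere. This $f$ is centered, $\|f\|^2=\|w\|^2_{R_j}$, and $u_i=w$ on $\mathcal T_j$. By (5.3), $K\ge\|w\|_{A_j}^2/\|w\|_{R_j}^2$. Maximizing over $j$ and $w$ gives $K\ge\kappa$.

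**5.3. Estimates on paths and light branches.** Call $j\ne o$ *light* if $B_j\preceq M/2$, and *heavy* otherwise. Descendants of light vertices are light. For light $j$ we have $B_j^{-1}-M^{-1}\succeq B_j^{-1}/2$, and so

$$A_j\preceq\kappa R_j\preceq2\kappa B_j.\tag{5.8}$$

LEMMA 5.3. *Let $\mathcal P$ be either (a) a path descending from a vertex $r$, or (b) the branch of a light vertex $r$. Put $\kappa'=\kappa$ in case (a) and $\kappa'=2\kappa$ in case (b). Then*

$$\sum_{j\in\mathcal P\setminus\{r\}}\|u_j-u_r\|^2_{W_j}\le4\ell^2\kappa'\Delta,\qquad\text{where }\Delta=\sum_{j\in\mathcal P}\Delta_j .$$

*Proof.* For $j\in\mathcal P$, $j\ne o$, put $\Psi_j=R_j$ in case (a) and $\Psi_j=B_j$ in case (b). In both cases $A_j\preceq\kappa'\Psi_j$. With $c$ now ranging over the children of $j$ in $\mathcal P$, we claim that

$$\sum_c\|u_c-h\|^2_{\Psi_c}\le\|u_j-h\|^2_{\Psi_j}+\Delta_j\qquad\text{for all }h.\tag{5.9}$$

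In case (b) this is immediate from (5.4). In case (a) there is at most one such child, and (5.4) gives

$$\|u_c-h+w\|_{B_c}^2\le\|u_j-h+w\|_{B_j}^2+\Delta_j .$$

Subtracting $\|w\|_M^2$ and using (5.6) proves (5.9). For $j=o$ and $h=0$, the same argument gives $\|u_c\|^2_{R_c}\le\Delta_o$. Thus, whether or not $r=o$, the children of $r$ in $\mathcal P$ satisfy

$$\sum_c\|u_c-u_r\|^2_{\Psi_c}\le\Delta_r.\tag{5.10}$$

Fix $t>0$. For $j\in\mathcal P\setminus\{r\}$ let

$$b_j=\min_h\Big(\frac t{\kappa'}\|h\|^2_{A_j}+\|u_j-u_r-h\|^2_{\Psi_j}\Big).$$

The minimizer is $h_j(t)=(I+tJ_j)^{-1}(u_j-u_r)$, where $J_j=\Psi_j^{-1}A_j/\kappa'$ has its eigenvalues in $[0,1]$. Use $h_j(t)$ as a trial vector for each child of $j$ in $\mathcal P$. From $\sum_cA_c\preceq A_j-W_j$ and (5.9) we get

$$\sum_cb_c\le b_j-\frac t{\kappa'}\|h_j(t)\|^2_{W_j}+\Delta_j .$$

For the children of $r$, the trial vector $0$ and (5.10) give $\sum_cb_c\le\Delta_r$. When these inequalities are added, all the $b_j$ cancel, leaving

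$$t\sum_{j\in\mathcal P\setminus\{r\}}\|h_j(t)\|^2_{W_j}\le\kappa'\Delta\qquad(t>0).\tag{5.11}$$

The quantity to be estimated is the value of this sum at $t=0$. By Cramer's rule,

$$\varphi(t)=\sum_{j\in\mathcal P\setminus\{r\}}\det(I+tJ_j)^2\,\|h_j(t)\|^2_{W_j}$$

is a polynomial of degree at most $2\ell-2$ with the same value at $0$. Since $1\le\det(I+tJ_j)\le(1+t)^\ell$, (5.11) implies

$$0\le t\varphi(t)(1+t)^{-2\ell}\le\kappa'\Delta .$$

Under the substitution $t=\xi/(1-\xi)$, the middle expression becomes

$$\psi(\xi)=\xi(1-\xi)^{2\ell-1}\varphi\big(\xi/(1-\xi)\big).$$

This is a polynomial of degree at most $2\ell$ that maps $[0,1]$ into $[0,\kappa'\Delta]$. Markov's inequality for $\psi-\kappa'\Delta/2$ gives $\varphi(0)=\psi'(0)\le4\ell^2\kappa'\Delta$. □

**5.4. Completion of the proof.** If $\mathcal T$ is a path rooted at an end, apply Lemma 5.3(a) with $\mathcal P=\mathcal T$. Since $u_o=0$, (5.3) and (5.5) give $K\le4\ell^2\kappa$.

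For a general tree we partition the vertices other than $o$ into pieces. The light vertices split into disjoint maximal light branches. To split the heavy vertices, consider those with no heavy child. Their branches are disjoint, and each of them has $\operatorname{tr}(M^{-1}B_j)>1/2$. These traces sum to at most $\ell$, so there are at most $2\ell-1$ such vertices. Link every other heavy vertex to one of its heavy children. This partitions the heavy vertices into at most $2\ell-1$ descending paths.

Let $r(j)$ be the top vertex of the piece containing $j$. Since the pieces are disjoint, Lemma 5.3 and (5.5) give

$$\sum_{j\ne o}\|u_j-u_{r(j)}\|^2_{W_j}\le8\ell^2\kappa\|f\|^2 .$$

A piece with top $r$ contributes at most $\|u_r\|^2_{A_r}$ to $\sum_j\|u_{r(j)}\|^2_{W_j}$. By (5.8) and (5.5), the light branches together contribute at most $2\kappa\|f\|^2$. By (5.7), each heavy path contributes at most $\kappa\|f\|^2$. Hence

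$$\sum_{j\ne o}\|u_{r(j)}\|^2_{W_j}\le(2\ell+1)\kappa\|f\|^2 .$$

The triangle inequality in (5.3) now yields

$$K\le\big(\sqrt8\,\ell+\sqrt{2\ell+1}\big)^2\kappa\le16\ell^2\kappa,$$

because $\ell\ge2$. This proves (5.2) and Theorem 5.2. □

**5.5. The case of two sections.** Let $n_{12}=|I_1\cap I_2|$, and let $t_{12}$ be the mean of the common points. Let $T_i^c$ consist of the remaining points of section $i$. Put $\delta_{12}=\max_i\|T_i^c-t_{12}e^T\|_2$ and $\rho=(k_1+k_2)/(2n_{12})$.

COROLLARY 5.4. *For two fully overlapped sections, $\omega^2=\lambda_{\min}\big(M_{12}(M_1^{-1}+M_2^{-1})\big)$ and*

$$\frac{\eta_{12}^2}{\rho\,\eta_{12}^2+\delta_{12}^2}\le\frac{\omega^2}2\le\lambda^+_{\min}(\Phi)\le\omega^2.\tag{5.12}$$

*Proof.* The last two inequalities are Theorem 5.2 with $m=2$ and $\gamma=1$. For the first, move the origin to $t_{12}$, so that $M_{12}=\operatorname{diag}(n_{12},C_{12})$. Then

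$$\big\|[e,(T_i^c)^T]M_{12}^{-1/2}\big\|_2^2\le\frac{k_i-n_{12}}{n_{12}}+\frac{\delta_{12}^2}{\eta_{12}^2}.$$

Thus $M_i\preceq c_iM_{12}$ with $c_i=k_i/n_{12}+\delta_{12}^2/\eta_{12}^2$. It follows that $\omega^2\ge1/c_1+1/c_2\ge4/(c_1+c_2)$. □

REMARK. The bound stated in [16, Theorem 6.2] is the left side of (5.12) with 2 in place of $\rho$, so it is recovered when $\rho\le2$. Some dependence on the cardinalities is necessary. Let the common points be $\pm1$, and give each section $n$ further points close to $0$, with mean $0$. Take $v=1$ on the first cluster, $v=-1$ on the second, and $v=0$ on the common points. By (2.1) the gap is at most $2/n$, while the expression with 2 in place of $\rho$ tends to $1/2$ as the clusters shrink.

## 6. Concluding Remarks

The quadratic relation between overlap and gap holds for any number of sections once the overlap is measured by $\sigma$. If $G$ is connected, the pairwise overlaps already give a lower bound of optimal order in $s$. On a junction tree, $\omega^2$ determines the gap up to a factor depending only on $d$ and $m$, so no other estimate can improve on it by more than such a factor.

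Two questions remain. We do not know a closed formula with constants independent of $s$ for patterns with many cycles, where (4.1) leaves the factor $m/\mu$. We also do not know the best constant for branched trees, or the best dependence on $m$.

## References

[1] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[2] K. N. Chaudhury, Y. Khoo and A. Singer. Global registration of multiple point clouds using semidefinite programming. *SIAM J. Optimization*, 25:468–501, 2015.

[3] A. Culiuc and S. Treil. The Carleson embedding theorem with matrix weights. *Int. Math. Res. Notices*, 2019. arXiv:1508.01716.

[4] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.*, 23:298–305, 1973.

[5] S. Ganesh and S. Mohanty. Trees with matrix weights: Laplacian matrix and characteristic-like vertices. arXiv:2009.05996, 2020.

[6] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39:1115–1193, 1984.

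[7] S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston. On affine rigidity. *J. Computational Geometry*, 4:160–181, 2013.

[8] Hardy's inequalities with matrix weights. Preprint, arXiv:2612.22148, 2026.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

[10] C.-K. Li, R.-C. Li and Q. Ye. Eigenvalues of an alignment matrix in nonlinear manifold learning. *Commun. Math. Sci.*, 5:313–329, 2007.

[11] G. L. Miller, N. J. Walkington and A. L. Wang. Hardy–Muckenhoupt bounds for Laplacian eigenvalues. arXiv:1812.02841, 2018.

[12] B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.*, 44:31–38, 1972.

[13] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.*, 4:75–95, 1989.

[14] Q. Ye, H. Zha and R.-C. Li. Analysis of an alignment algorithm for nonlinear dimensionality reduction. *BIT*, 47:873–885, 2007.

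[15] Q. Ye and W. Zhi. Eigenvalue bounds for an alignment matrix in manifold learning. *Linear Algebra Appl.*, 436:2944–2962, 2012.

[16] H. Zha and Z. Zhang. Spectral properties of the alignment matrices in manifold learning. *SIAM Review*, 51:545–566, 2009.

[17] Z. Zhang and H. Zha. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM J. Scientific Computing*, 26:313–338, 2004.

## Appendix A. Optimality of the Constants for Chains

PROPOSITION A.1. *For every $d\ge1$, neither constant in (5.1) can be improved.*

*Proof.* Two identical sections give $\lambda^+_{\min}(\Phi)=\omega^2=2$, so the upper bound is attained. For the lower bound we first find positive definite matrices with $K/\kappa$ close to $4\ell^2$, and then realize them by points.

Consider the path $0,1,\dots,n$ rooted at $0$. The quantities $K$ and $\kappa$, and the identities (5.3)–(5.5), make sense for arbitrary positive definite $M_j$ and $M_{j,j-1}$. Given positive definite $E_1,\dots,E_n$ and $W_1,\dots,W_n$, put

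$$B_j=(I+E_1+\dots+E_j)^{-1},\qquad M_j=B_j-B_{j+1},\qquad M_{j,j-1}=B_jW_j^{-1}B_j,$$

with $B_0=I$ and $B_{n+1}=0$. These definitions agree with section 5.1, and $R_j^{-1}=E_1+\dots+E_j$. The averages $u_1,\dots,u_n$ of a centered $f$ are arbitrary. From $M_{j-1}(f_{j-1}-u_{j-1})=-B_j(u_j-u_{j-1})$ and

$$B_j+B_j(B_{j-1}-B_j)^{-1}B_j=(B_j^{-1}-B_{j-1}^{-1})^{-1}=E_j^{-1},$$

we get $\Delta_{j-1}=\|u_j-u_{j-1}\|^2_{E_j^{-1}}$, while $\Delta_n=0$. Let $H$ be the block lower triangular matrix with blocks $W_i^{1/2}E_j^{1/2}$ for $j\le i$. By (5.3), (5.5) and Definition 5.1,

$$K=\|H\|_2^2,\qquad\kappa=\max_j\|H(j{:}n,\,1{:}j)\|_2^2,$$

where the ranges refer to blocks. Both expressions are continuous on semidefinite $E_j$ and $W_j$, so it suffices to find a semidefinite example.

We use a sum of exponentials with widely separated rates, an extremal example familiar from bounds by Hankel singular values (cf. [6]). For $0<\epsilon<1$ and $p=1,\dots,\ell$, let $q_p=1-\epsilon^p$. Take $E_j=b_jb_j^T$ and $W_j=c_jc_j^T$, where

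$$b_j=\big(\sqrt{1-q_p}\,q_p^{-j}\big)_p,\qquad c_j=\big(\sqrt{1-q_p}\,q_p^{\,j}\big)_p .$$

Then $H$ and its corner submatrices have the same norms as the scalar lower triangular matrix $(h_{i-j})$ and its corners, where $h_r=\sum_p(1-q_p)q_p^r$. Testing the scalar matrix on $e$ gives

$$\liminf_{n\to\infty}\|H\|_2\ge\sum_{r\ge0}h_r=\ell .$$

After its columns are reversed, each corner is a submatrix of the Hankel matrix $\sum_py_py_p^T$, where $y_p=(\sqrt{1-q_p}\,q_p^r)_{r\ge0}$. We have

$$y_p^Ty_p=\frac1{1+q_p},\qquad0\le y_p^Ty_{p'}\le\epsilon^{|p-p'|/2}.$$

So the norm of this Hankel matrix tends to $1/2$ as $\epsilon\to0$. Choosing $\epsilon$ small and then $n$ large makes $K/\kappa$ arbitrarily close to $4\ell^2$. The same holds after a small perturbation to positive definite data in which all $M_j$ and $M_{j,j-1}$ have rational $(1,1)$ entries.

Any positive definite matrix of order $\ell$ whose $(1,1)$ entry is an integer $n'\ge\ell$ is the moment matrix of $n'$ points. Indeed, write it as $\Gamma^T\Gamma$ with $\Gamma$ upper triangular and $\Gamma_{11}=\sqrt{n'}$. If $Q\in\mathcal R^{n'\times\ell}$ has orthonormal columns, the first being $e/\sqrt{n'}$, then $Q\Gamma$ has first column $e$. Its rows give the required points.

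The ratio $K/\kappa$ is unchanged if all the $M_{j,j-1}$ are multiplied by one positive number and all the $M_j$ by another. Scale the former so that they are realized by points, which become the overlaps. Scale the latter by a large integer $J$ that clears the denominators. Then realize $M_j-M_{j,j-1}-M_{j+1,j}$, with absent terms omitted, by points belonging to section $j$ alone. We obtain a chain with $m=2$ and $k_j\ge2\ell\ge d+2$.

Let the centered $a$ attain $K$, and let $v_x$ be the mean of $z_x^Ta_i$ over the sections containing $x$. Then $v^T\Phi v\le\mathcal E(a)=\|a\|^2/(2K)$. The points belonging only to section $j$ have moment matrix at least $(1-O(1/J))M_j$. Hence the squared distance of $v$ from $\operatorname{span}([e,T^T])$ is at least $(1-O(1/J))\|a\|^2$. By (2.1),

$$\frac{\lambda^+_{\min}(\Phi)}{\omega^2}\le\big(1+O(1/J)\big)\frac\kappa{2K},$$

and the right side can be made arbitrarily close to $1/(8\ell^2)$. By continuity, the points can also be taken distinct. □

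## Appendix B. The Recursive Bound on a Uniform Chain

The recursion of [10] assigns the value $\beta=1$ to a single section. If a collection is split into two parts with values $\beta'$ and $\beta''$ and with fully overlapped unions, it assigns $\beta=\theta\min\{\beta',\beta''\}$. Here $\theta$ is at most the gap of the two-section alignment matrix of these unions.

PROPOSITION B.1. *There is $c>0$ such that, in Example 1, every order of merging gives $\beta\le\exp(-c\log^2s)$ for all large $s$.*

*Proof.* Every part occurring in the recursion is affinely rigid. A part with $a$ sections has an alignment matrix of rank at most $a$, so it covers at most $a+2$ points. Its sections are therefore consecutive.

Consider two adjacent runs with $a\le b$ sections. Let $w$ be the affine function of slope 1 that vanishes at the midpoint of their two common points, so that $\|w\|^2_{M_{12}}=1/2$. For the two unions we have $C_2\ge C_1=(a+1)(a+2)(a+3)/12$, and

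$$\|w\|^2_{(M_1^{-1}+M_2^{-1})^{-1}}=\min_{w'+w''=w}\big(\|w'\|^2_{M_1}+\|w''\|^2_{M_2}\big)\ge\min_g\big(C_1g^2+C_2(1-g)^2\big)\ge\frac{C_1}2 .$$

Corollary 5.4 gives $\theta\le\omega^2\le1/C_1\le1/(a+1)$.

Start from a run of $n\ge2$ sections and follow the larger part of each split until its length is first at most $n/2$. This length still exceeds $n/4$. The discarded lengths $a_i$ sum to at least $n/2$, so the product of the factors met is at most $\prod_i(1+a_i)^{-1}\le2/n$. Repeating this from $n=s$ gives

$$\beta\le\prod_{j\ge0:\ 4^j\le s/2}\frac{2\cdot4^j}s\le\exp(-c\log^2s)$$

for all large $s$. □
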